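# Inverting the Misspecification Bias in Frequency and DOA Estimation from One-Bit Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A beamformer or periodogram that ignores one-bit quantization converges to a pseudo-true parameter, and the resulting bias is usually counted as an error floor. We ask whether the true parameter can be recovered from the pseudo-true one. The model is a single complex exponential, sampled at $N\ge2$ uniformly spaced points in circular Gaussian noise of constant variance, which may be colored. We prove that the pseudo-true parameter is unique and lies in the main lobe. For every known finite signal-to-noise ratio (SNR), the map from the true phase and frequency to their pseudo-true values is a diffeomorphism. Its inverse removes the error floor as the number of snapshots grows. In white noise, the asymptotic efficiency of the corrected estimator, relative to the one-bit Cramér-Rao bound, tends to one at low SNR and, for almost every parameter, at high SNR. Without noise, and with no sample on a threshold, the estimated phase and frequency determine all $2N$ measured bits. For unknown SNR, the full pseudo-true vector determines the true one if the SNR is at most 3 dB per sample. Without that restriction, for every $N\ge12$, it does not even determine the frequency.

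## I. Introduction

One-bit converters are cheap and consume little power, which has motivated their use in frequency estimation [2] and direction-of-arrival (DOA) estimation [3]. The exact likelihood of one-bit data is hard to use, especially when oversampling correlates the noise. A common alternative is to feed the bits to the estimator designed for unquantized data.

Rosenthal and Tabrikian [1] analyzed this practice through the theory of misspecified models [4], [5]. They identified the pseudo-true frequency as the peak of a misspecified ambiguity function (MAF) and derived the misspecified Cramér-Rao bound (MCRB). Their error bound is the MCRB plus the squared bias. They evaluated the bias numerically and found that it varies irregularly with the DOA and grows with the signal-to-noise ratio (SNR). Averaging more snapshots does not reduce it.

The bias, however, is a deterministic function of the true parameter. This suggests a question: *does the pseudo-true parameter determine the true one?* If it does, the conventional processor can be kept and its output corrected afterwards. If it does not, no processing of that output can remove the floor.

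Correction by inversion is an old idea. It underlies the arcsine correction of one-bit correlations [7]. It also underlies indirect inference [8], where injectivity of the pseudo-true map is an assumption. Likewise, MCRB theory, including its recent revision [6], assumes a unique pseudo-true parameter and a nonsingular Hessian.

For one-bit data, the bias reduces to a scale factor when the measurement vectors are random and Gaussian [9], [10], and dithering the converter yields consistent estimators [11]. Neither result covers a uniform array with zero thresholds. Harmonic expansions of a quantized tone [2], [12] do cover it, but they do not locate the peak in a finite record, where aliased harmonics overlap the main lobe.

The closest injectivity results that we know are combinatorial. Chow [13] showed that a threshold function is determined by its moments of order zero and one. Melter, Stojmenović and Žunić [14] showed that a digital line segment is determined by its least-squares line. Both results concern noiseless data and linear statistics, whereas here the data are noisy and the estimate maximizes a nonconcave function.

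For a single tone and any number $N\ge2$ of uniformly spaced samples, this paper contributes the following.

- **Uniqueness.** The MAF has one global peak, which is nondegenerate and lies in the main lobe (Theorem 1).
- **Noiseless data.** If no sample lies on a threshold, the location and phase of the peak determine every bit (Theorem 2).
- **Known SNR.** The pseudo-true map is a diffeomorphism at every finite SNR (Theorem 3). Its inverse gives an estimator that is consistent in the number of snapshots (Corollary 1).
- **Unknown SNR.** Inversion remains possible if the SNR is at most 3 dB per sample. For $N\ge12$ it is impossible over the whole SNR range (Theorem 4).

Vectors and matrices are set in boldface, and $(\cdot)^T$ and $(\cdot)^H$ denote transpose and conjugate transpose. The symbols $\succ$ and $\succeq$ refer to the order of symmetric matrices. We write $t^+=\max(t,0)$ and $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. An *affine sequence* is a real sequence $\lambda_n=a+bn$. Unmarked sums run over $n=1,\dots,N$.

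Section II defines the model. Section III treats uniqueness and inversion at known SNR, and Section IV treats unknown SNR. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Data Model and Pseudo-True Parameter

Let $N\ge2$ and $\mathbf u_n=[1,n]^T$. The measurements before quantization are
$$
x_n=\sigma Ae^{j\alpha_n}+v_n,\qquad \alpha_n=\psi+\omega n=\mathbf u_n^T\boldsymbol\eta, \tag{1}
$$
where $\boldsymbol\eta=[\psi,\omega]^T\in\mathbb T^2$ and $A>0$. The noise is zero-mean circular Gaussian, with a nonsingular covariance matrix whose diagonal entries equal $\sigma^2$. Thus $A^2$ is the SNR per sample. The observations are
$$
z_n=\operatorname{sign}(\Re x_n)+j\operatorname{sign}(\Im x_n), \tag{2}
$$
and their means are
$$
\mu_n=m_A(\alpha_n),\qquad m_A(\alpha)\triangleq\operatorname{erf}(A\cos\alpha)+j\operatorname{erf}(A\sin\alpha). \tag{3}
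$$
We denote the noiseless case by $A=\infty$. In that case we always assume that no $\alpha_n$ is a multiple of $\pi/2$, and we call $\mathbf z=\boldsymbol\mu$ a *noiseless pattern*.

For $\mathbf g\in\mathbb C^N$, define
$$
P_{\mathbf g}(\boldsymbol\eta')\triangleq\sum\Re\big(g_ne^{-j\mathbf u_n^T\boldsymbol\eta'}\big). \tag{4}
$$
The misspecified maximum-likelihood (ML) estimator treats $\mathbf z$ as a tone in white Gaussian noise, and therefore maximizes $P_{\mathbf z}$. It returns the location and the phase of the periodogram peak. The pseudo-true phase, frequency and amplitude are
$$
\boldsymbol\eta_0=[\psi_0,\omega_0]^T=\Psi_A(\boldsymbol\eta)\triangleq\arg\max_{\boldsymbol\eta'\in\mathbb T^2}P_{\boldsymbol\mu}(\boldsymbol\eta'),\qquad A_0=\frac{P_{\boldsymbol\mu}(\boldsymbol\eta_0)}{N}. \tag{5}
$$
Maximizing over the phase first shows that $\omega_0$ is the peak of the absolute MAF of [1].

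Let $\ell_n=\mathbf u_n^T\boldsymbol\eta_0$ be the fitted phases. Stationarity means that
$$
\sum\lambda_n\,\Im(\mu_ne^{-j\ell_n})=0\quad\text{for every affine sequence }\lambda. \tag{6}
$$
The Hessian of $P_{\boldsymbol\mu}$ at $\boldsymbol\eta_0$ is $-\mathbf H$, where
$$
\mathbf H\triangleq\sum\Re(\mu_ne^{-j\ell_n})\,\mathbf u_n\mathbf u_n^T. \tag{7}
$$

## III. Inversion of the Pseudo-True Map

### A. Uniqueness and Size of the Bias

Set $E_A=\pi/8$ for $A\le3$, and $E_A=\pi/4-3\pi/(8A)$ for $3\le A\le\infty$.

**Theorem 1.** For every $N\ge2$, $0<A\le\infty$ and $\boldsymbol\eta$, the maximizer in (5) is unique and $\mathbf H\succ\mathbf 0$. For finite $A$, the maximizer is real-analytic in $(A,\boldsymbol\eta)$. It has a representative in $\mathbb R^2$ for which
$$
\max_n|\ell_n-\alpha_n|<2E_A\le\frac\pi2,\qquad\text{and hence}\qquad|\omega_0-\omega|<\frac{\pi}{N-1}. \tag{8}
$$

*Proof.* See Appendix B. ∎

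Thus the spurious lobes of the MAF never overtake its main lobe. The frequency bound is tight within a factor of two. Indeed, any $|\omega|<\pi/(2(N-1))$ can produce a constant noiseless pattern, for which $\omega_0=0$.

### B. Noiseless Measurements

**Theorem 2.** For every $N\ge2$, distinct noiseless patterns have distinct misspecified ML estimates $[\psi_0,\omega_0]^T$.

*Proof.* Given Theorem 1, we can follow Chow's monotonicity argument [13]. Suppose that the patterns $\mathbf z$ and $\mathbf z'$ have the same fitted phases $\ell_n$. By (8), they are generated by affine sequences $\alpha_n$ and $\alpha_n'$ that lie in $(\ell_n-\pi/2,\ell_n+\pi/2)$.

On this interval, $\alpha\mapsto\Im(m_\infty(\alpha)e^{-j\ell_n})$ is a step function. At each multiple $\xi$ of $\pi/2$ it jumps by $2\cos(\xi-\ell_n)>0$. Therefore every term of
$$
\sum(\alpha_n-\alpha'_n)\,\Im\big((z_n-z'_n)e^{-j\ell_n}\big)
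$$
is nonnegative, and is positive if $z_n\ne z_n'$. The sum vanishes by (6), so $\mathbf z=\mathbf z'$. ∎

On noiseless data, every quantization-aware estimator can therefore be implemented as the conventional estimator followed by a finite table. This refers to the exact maximizer, rather than to its approximation on a coarse grid.

### C. Noisy Measurements with Known SNR

Differentiating (6) gives the Jacobian matrix
$$
\frac{\partial\Psi_A}{\partial\boldsymbol\eta}=\mathbf H^{-1}\mathbf K,\qquad \mathbf K\triangleq\sum w_n\mathbf u_n\mathbf u_n^T,\qquad w_n\triangleq\Im\big(m_A'(\alpha_n)e^{-j\ell_n}\big). \tag{9}
$$
The argument for Theorem 2 does not extend to finite $A$, since (8) does not imply $w_n\ge0$. We show instead that any negative weights are outweighed by the positive ones.

**Theorem 3.** For every $N\ge2$ and $0<A<\infty$, we have $\mathbf K\succ\mathbf 0$ at all $\boldsymbol\eta$, and $\Psi_A$ is a real-analytic diffeomorphism of $\mathbb T^2$.

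*Proof.* See Appendix C. ∎

### D. The Corrected Estimator

Let $\bar{\mathbf z}$ be the average of $L$ independent snapshots with the same parameters, and let $\hat{\boldsymbol\eta}$ maximize $P_{\bar{\mathbf z}}$. Let $\mathbf V$ be the covariance matrix of
$$
\mathbf s(\mathbf z)\triangleq\sum\mathbf u_n\Im(z_ne^{-j\ell_n}).
$$
The single-snapshot MCRB for $\boldsymbol\eta$ is then $\mathbf H^{-1}\mathbf V\mathbf H^{-1}$. Let $\mathbf J$ be the Fisher information matrix of $\mathbf z$ for $\boldsymbol\eta$ with $A$ known, so that $\mathbf J^{-1}$ is the one-bit Cramér-Rao bound (CRB).

**Corollary 1.** Let $0<A<\infty$ be known, and put $\tilde{\boldsymbol\eta}=\Psi_A^{-1}(\hat{\boldsymbol\eta})$. As $L\to\infty$, $\tilde{\boldsymbol\eta}\to\boldsymbol\eta$ almost surely, and $\sqrt L(\tilde{\boldsymbol\eta}-\boldsymbol\eta)$ is asymptotically normal with zero mean and covariance
$$
\mathbf C=\mathbf K^{-1}\mathbf V\mathbf K^{-1}\succeq\mathbf J^{-1}. \tag{10}
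$$
If the noise is white and $N$ is fixed, both eigenvalues of $\mathbf J\mathbf C$ tend to one as $A\to0$. For almost every $\boldsymbol\eta$, they also tend to one as $A\to\infty$.

*Proof.* See Appendix D. ∎

The correction depends only on $N$ and $A$. It requires neither the noise correlations nor any orthant probability.

## IV. Unknown SNR

When $A$ is unknown, one may hope to recover it from the estimated amplitude. The relevant map is $\Theta(A,\boldsymbol\eta)\triangleq(A_0,\boldsymbol\eta_0)$.

**Theorem 4.**

(a) For every $N\ge2$, $\Theta$ is injective on $(0,\sqrt2\,]\times\mathbb T^2$.

(b) For every $N\ge12$, there are two parameter vectors with finite amplitudes and different frequencies that have the same image under $\Theta$.

*Proof.* See Appendix E. ∎

Since erf is injective, $\boldsymbol\mu$ determines $(A,\boldsymbol\eta)$ at every finite SNR. The failure in (b) is therefore caused by the misspecified estimator. For $N\ge12$, no fixed continuous function of its three outputs is a consistent frequency estimator over all parameters.

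## V. Examples

### A. DOA Estimation

For a half-wavelength uniform linear array, $\omega=\pi\sin\varphi$, and the SNR used in [1] is $NA^2$. Take $N=16$, as in [1]. Theorem 1 bounds the bias in $\sin\varphi$, modulo 2, by $1/15$. The bias is removable at every known SNR, and also at unknown SNR if that SNR is at most 15 dB.

It was observed in [1] that, at broadside with phase $45^\circ$, the MCRB lies below the one-bit CRB. The Jacobian (9) accounts for this gap exactly. For $\omega=0$, $\psi=\pi/4$ and white noise, we have $\boldsymbol\eta_0=\boldsymbol\eta$. Put $\mathbf U=\sum\mathbf u_n\mathbf u_n^T$, $q=\operatorname{erf}(A/\sqrt2)$ and $w=2Ae^{-A^2/2}/\sqrt\pi$. Then
$$
\mathbf H=\sqrt2\,q\,\mathbf U,\qquad\mathbf K=w\mathbf U,\qquad\mathbf V=(1-q^2)\mathbf U,\qquad\mathbf J=\frac{w^2}{1-q^2}\mathbf U .
$$
The Jacobian is $\chi\mathbf I$ with $\chi=w/(\sqrt2q)$, and the MCRB is $\chi^2\mathbf J^{-1}$. At 20 dB, $\chi\approx0.089$. The estimator shrinks small changes of the true DOA by the same factor as its errors. After correction, $\mathbf C=\mathbf J^{-1}$ at this point for every SNR.

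### B. Oversampling in Frequency Estimation

For a tone of frequency $f$ and sampling interval $T_s$, we have $\omega=2\pi fT_s$. Oversampling produces the sinc noise covariance used in [1], which does not affect (3). Theorems 1–4 thus hold for every oversampling factor. In particular, the frequency bias is less than $1/(2(N-1)T_s)$, which is half the reciprocal of the observation time.

### C. A Nonuniform Array

Uniform spacing cannot be dropped from Theorem 1. Take sensor positions $\{0,1,3\}$, $\psi=0.1$ and $\omega=1.2$. The noiseless pattern is $(1+j)[1,1,-1]^T$. The absolute MAF is proportional to $|1+e^{-j\omega'}-e^{-3j\omega'}|$. This function is even, equals $1$ at $0$ and $\pi$, and equals $\sqrt5$ at $\pi/2$. It therefore has at least two global peaks.

## VI. Conclusion

For a single uniformly sampled tone with known finite SNR, the bias caused by ignoring one-bit quantization is a smooth change of coordinates, and it can be undone. For noiseless patterns, the conventional estimate retains all the bits. With unknown SNR, inversion is possible up to 3 dB per sample, but fails over the full SNR range when $N\ge12$.

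We have not determined the largest SNR range on which $\Theta$ is injective, or the smallest $N$ for which injectivity fails. Multiple sources and nonuniform arrays also remain to be studied.

## Appendix A: Properties of the Quantized Mean and of Affine Sequences

Write $m_A(\alpha)=r(\alpha)e^{j\Phi(\alpha)}$, with $\Phi(\alpha)$ in the same quadrant as $\alpha$, and let $c=\sqrt2\operatorname{erf}(A/\sqrt2)$. We have
$$
m_A(\alpha+\pi/2)=jm_A(\alpha),\qquad m_A(-\alpha)=m_A(\alpha)^*. \tag{11}
$$
These symmetries reduce $\alpha$ to its distance $d\in[0,\pi/4]$ from the nearest multiple of $\pi/2$. Put $p=\operatorname{erf}(A\sin d)$ and $q=\operatorname{erf}(A\cos d)$.

**Lemma 1.**

(a) $\Phi$ is nondecreasing, and $d\le\Phi(d)\le\pi/4$.

(b) $c/\sqrt2\le q\le r(d)\le c$.

(c) $|\Phi(\alpha)-\alpha|\le E_A$.

*Proof.* The case $A=\infty$ is immediate, so let $A$ be finite.

(a) The ratio $\tan\Phi=p/q$ increases across the first quadrant. Concavity of erf on $[0,\infty)$ gives $q\tan d\le p\le q$.

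(b) Only the last inequality needs proof. Integration in polar coordinates gives
$$
\operatorname{erf}^2(\sqrt s)=\frac4\pi\int_0^{\pi/4}\big(1-e^{-s/\cos^2t}\big)\,dt,
$$
which is concave in $s$. Hence $p^2+q^2\le c^2$.

(c) The function $\operatorname{erf}(t)/(t\operatorname{erf}'(t))=\int_0^1e^{t^2(1-s^2)}ds$ increases with $t$. Therefore $p/q$ is nondecreasing in $A$, and we may assume $A\ge3$. Put $t=Ad$. If $t\ge3\pi/8$, the claim follows from (a).

Otherwise $d<\pi/8$, so $q>0.999$, while $p\le\operatorname{erf}t$. The concave function $f(t)=\arctan(\operatorname{erf}t)$ satisfies $f(0.85)<0.657$ and $1/3<f'(0.85)<0.35$. Its tangent at $0.85$ gives $f(t)<0.38+t/3$ on $[0,3\pi/8]$. Thus $\Phi(d)\le f(t)+0.002<\pi/8+t/3$, and
$$
\frac\pi4-\Phi(d)+d\ \ge\ \frac3A\Big(\frac\pi8-\frac t3\Big)+\frac tA=\frac{3\pi}{8A}.\qquad∎
$$

**Lemma 2.** Let $\lambda$ be affine, and let $\mathcal G\subseteq\{1,\dots,N\}$ have $M\ge1$ elements. Then
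$$
\sum\lambda_n^2\ge\Big(\frac N4+\frac38\Big)\max_n\lambda_n^2, \tag{12}
$$
$$
\sum_{n\in\mathcal G}\lambda_n^2\ge\frac{(M-1)^3}{4N^3}\sum\lambda_n^2. \tag{13}
$$

*Proof.* We may assume $M\ge2$. Let $\bar n$ be the mean of $\mathcal G$, and let $S=\sum_{\mathcal G}(n-\bar n)^2\ge M(M^2-1)/12$. By the Cauchy–Schwarz inequality, for every $n$,
$$
\lambda_n^2\le\Big(\frac1M+\frac{(n-\bar n)^2}{S}\Big)\sum_{m\in\mathcal G}\lambda_m^2 .
$$
For $M=N$ the bracket is at most $(4N-2)/(N(N+1))$, which gives (12). In general $|\bar n-(N+1)/2|\le(N-M)/2$, so the brackets sum to at most
$$
\frac{N\,[M^2+N^2+3(N-M)^2]}{M(M^2-1)}\le\frac{4N^3}{(M-1)^3}.\qquad∎
$$

## Appendix B: Proof of Theorem 1

We first show that any vector close enough to the set of tones has a unique best fit. This is an estimate of reach in the sense of Federer [15].

**Lemma 3.** If $\boldsymbol\eta'$ is a stationary point of $P_{\mathbf g}$ and $P_{\mathbf g}(\boldsymbol\eta')>\sqrt{2N/3}\,\|\mathbf g\|$, then $\boldsymbol\eta'$ is the only global maximizer, and the Hessian there is negative definite.

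*Proof.* After demodulation, assume $\boldsymbol\eta'=\mathbf 0$. Use the real inner product $\langle\mathbf a,\mathbf b\rangle=\Re(\mathbf a^H\mathbf b)/N$, with norm $|\cdot|$. Put $t_n=n-(N+1)/2$ and $\tau=|\mathbf t|$. The hypotheses say that $\mathbf g=\rho\mathbf 1+\mathbf h$, where $\mathbf h$ is orthogonal to $\mathbf 1$, $j\mathbf 1$ and $j\mathbf t$, and $\sqrt2|\mathbf h|<\rho$.

Consider a tone $\zeta_n=e^{j(a+bt_n)}$ with $|b|\le\pi$. Put $\kappa=\cos a$ and
$$
D=D(b)=\frac{\sin(Nb/2)}{N\sin(b/2)},\qquad \Gamma=\frac{D'(b)^2}{\tau^2}.
$$
The coordinates of $\boldsymbol\zeta$ along the orthonormal vectors $\mathbf 1$, $j\mathbf 1$ and $j\mathbf t/\tau$ are $\kappa D$, $D\sin a$ and $-\kappa D'/\tau$. Its remaining component has squared norm $1-D^2-\kappa^2\Gamma$. We claim that
$$
1-D^2-\kappa^2\Gamma\le2(1-\kappa D)^2. \tag{14}
$$

Suppose first that $|b|\ge2\pi/N$. Then $|D|\le1/3$. This follows from $N\sin(\pi/N)\ge3$ for $N\ge6$, and by direct evaluation for $N\le5$. Hence $1-D^2\le2(1-|D|)^2$, which implies (14).

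Suppose next that $|b|<2\pi/N$, and put $\Lambda=-\log D$. The function
$$
\Lambda''=\frac14\sum_{k=1}^{N-1}\csc^2\Big(\frac b2+\frac{k\pi}N\Big)
$$
is even and convex, so $\Lambda''\ge\Lambda''(0)=\tau^2$. Integration gives $\Lambda'^2\ge2\tau^2\Lambda$, and so $\Gamma\ge2D^2\Lambda\ge2D^2\tanh\Lambda$. Consequently,
$$
\min_{\kappa\in\mathbb R}\big[2(1-\kappa D)^2+\kappa^2\Gamma\big]=\frac{2\Gamma}{\Gamma+2D^2}\ge\frac{2\tanh\Lambda}{1+\tanh\Lambda}=1-D^2 .
$$
This proves (14).

By (14) and the Cauchy–Schwarz inequality,
$$
\langle\mathbf g,\boldsymbol\zeta\rangle\le\rho-(\rho-\sqrt2|\mathbf h|)(1-\kappa D).
$$
Since $1-\kappa D=|\boldsymbol\zeta-\mathbf 1|^2/2$, both conclusions follow. ∎

**Lemma 4.** For all $A$ and $\boldsymbol\eta$, $\max P_{\boldsymbol\mu}>\sqrt{2N/3}\,\|\boldsymbol\mu\|$.

*Proof.* We first show that $k_n=\lfloor a+bn\rfloor$ differs from some affine sequence by a residual with maximum modulus at most $1/2$ and mean square at most $1/9$. We use the classical description of a digital segment by a rational slope [16].

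The range of $k_n-b'n$ over $n$ is a convex, piecewise linear function of $b'$, and is less than one at $b'=b$. Its minimum is attained at a breakpoint. Such a point is a reduced fraction $b'$ with denominator $Q\le N-1$.

For this $b'$, the numbers $k_n-b'n$ are multiples of $1/Q$ in an interval of length less than one. Modulo one, they run periodically through all $Q$ residues. Hence they take $Q$ consecutive values, each $M$ or $M+1$ times, where $M\ge1$. After centering, these values are the midpoints $t_i$ of $Q$ equal subintervals of $[-1/2,1/2]$.

The midpoint rule underestimates the integral of a convex function. Thus
$$
\sum_i\Big(t_i^2-\frac19\Big)\le-\frac Q{36},\qquad\sum_i\Big(t_i^2-\frac19\Big)^+\le\frac{7Q}{324}<\frac Q{36}.
$$
Adding $M$ times the first inequality to the second proves the bound on the mean square.

For finite $A$, Lemma 1(a) and (11) give
$$
\Phi(\alpha)=\int_0^{\pi/2}\Big(1+\Big\lfloor\frac{2(\alpha-t)}\pi\Big\rfloor\Big)\,d\Phi(t),
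$$
where $d\Phi$ is a positive measure of mass $\pi/2$. For $A=\infty$, $\Phi$ is a single staircase. By convexity of norms, in both cases $\Phi(\alpha_n)=\lambda_n+\varepsilon_n$, with $\lambda$ affine, $|\varepsilon_n|\le\pi/4$ and $\sum\varepsilon_n^2\le N\pi^2/36$.

By Lemma 1(b), we can rescale $\boldsymbol\mu$ so that its moduli $r_n$ lie in $[1,\sqrt2]$. Then
$$
|\mu_n-e^{j\lambda_n}|^2-\frac{r_n^2}3\le(r_n-1)^2+r_n\varepsilon_n^2-\frac{r_n^2}3\le-\frac13+\frac65\varepsilon_n^2 .
$$
The middle expression is convex in $r_n$, so the last step need only be checked at $r_n=1$ and $r_n=\sqrt2$. The sum over $n$ is at most $N(\pi^2/30-1/3)<0$. Thus $\boldsymbol\mu$ is closer than $\|\boldsymbol\mu\|/\sqrt3$ to a tone, and the cosine of the angle between them exceeds $\sqrt{2/3}$. ∎

For an affine sequence $\ell$ that satisfies (6), define
$$
\delta_n=\ell_n-\alpha_n,\qquad y_n=|\delta_n|,\qquad\Delta=\max_ny_n .
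$$
Let $d_n$ be the distance from $\alpha_n$ to the nearest multiple of $\pi/2$. Put $r_n=r(d_n)$ and $e_n=\Phi(d_n)-d_n\ge0$.

Taking $\lambda=\delta$ in (6) gives $\sum y_nr_n\sin(y_n\pm e_n)=0$ for some choice of signs. If $\Delta\le\pi/2$, then $\sin(y_n+e_n)\ge\sin(y_n-e_n)$, and so
$$
\sum y_nr_n\sin(y_n-e_n)\le0. \tag{15}
$$

**Lemma 5.** Suppose that $e_n\le E_*$ for all $n$, where $E_*>0$, and that $\Delta\le\pi/2$. Then $\Delta<2E_*$.

*Proof.* Otherwise $E=\Delta/2$ lies in $[E_*,\pi/4]$, and (15) gives $\sum y_nr_n\sin(y_n-E)\le0$. Changing sign and order if necessary, write $\delta_n=2E-(n-1)h$ with $h\ge0$. The first term is positive, so some $y_n$ is less than $E$, and $h>0$.

Exactly $M=\lfloor E/h\rfloor+1$ values $\delta_n$ lie in $[E,2E]$, and their mean is at least $3E/2$. On that interval $y\sin(y-E)$ is increasing and convex. By Jensen's inequality and Lemma 1(b), these terms contribute at least
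$$
\frac c{\sqrt2}\,M\,\frac{3E}2\sin\frac E2>0.51\,cME^2 .
$$
The negative terms have $|\delta_n|<E$. There are at most $2M$ of them, since $Mh>E$, and each is at least $-cE^2/4$. The total is therefore positive, a contradiction. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give uniqueness and $\mathbf H\succ\mathbf 0$. By Lemma 3 and the implicit function theorem, the maximizer is real-analytic on the open set of vectors $\mathbf g$ with $\max P_{\mathbf g}>\sqrt{2N/3}\|\mathbf g\|$.

The vector $\boldsymbol\mu/c$ extends continuously to $A=0$, where its entries are $e^{j\alpha_n}$ and $\boldsymbol\eta_0=\boldsymbol\eta$. It also extends continuously to $A=\infty$ when no $\alpha_n$ is a multiple of $\pi/2$. Follow a continuous representative of $\boldsymbol\eta_0$ as $A$ grows from zero. Then $\Delta$ starts at zero and, by Lemmas 1(c) and 5, never enters $[2E_A,\pi/2]$. This proves (8). ∎

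## Appendix C: Proof of Theorem 3

Let $\ell$ be the fit in Theorem 1. Call an index *critical* if $d_n+y_n\ge\pi/2$. The next lemma shows that one critical index forces many samples to lie near a quantization threshold.

**Lemma 6.** Let $0<A\le\infty$, and suppose that a critical index exists. Put $X=\pi/2-\Delta$ and $s_n=(1-d_n/X)^+$. Then
$$
0<X\le\frac\pi4,\qquad A^2\sin^2X>\frac92,\qquad\sum s_n^2\ge\frac N4+1. \tag{16}
$$

*Proof.* A critical index gives $\Delta\ge\pi/4$. By (8), $A>3$ and $X>3\pi/(4A)$. Since $\sin X\ge2\sqrt2X/\pi$ on $[0,\pi/4]$, the first two claims follow.

Fix an index and drop the subscript. Put $\vartheta=d+y-\pi/4$ and
$$
\rho=r\sin(y-e)=q\sin(d+y)-p\cos(d+y).
$$
Lemma 1 gives the following bounds.

- If $\vartheta<0$, then $\rho\ge r\sin\vartheta\ge c\sin\vartheta$.
- If $0\le\vartheta<\pi/4$, then $\rho\ge\sqrt2\,q\sin\vartheta\ge c\sin\vartheta$.
- If $\vartheta\ge\pi/4$, the index is critical and $d\ge X$. Then $p>\operatorname{erf}(3/\sqrt2)>0.995$, so $\rho\ge\sqrt2\,p\sin\vartheta\ge c(\sin\vartheta-0.005)$.

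Now use the identity
$$
2y\sin\vartheta=y^2-\Big(\frac\pi4-d\Big)^2+B,\qquad B=\vartheta^2-2y(\vartheta-\sin\vartheta).
$$
Clearly $B\ge0$ for $\vartheta\le0$. For fixed $y\le\pi/2$, $B$ is nondecreasing in $\vartheta\in[0,\pi/2]$, because $2\vartheta\ge\pi(1-\cos\vartheta)$ there. Hence $B\ge0$ at every index. At a critical index, evaluation at $\vartheta=\pi/4$ gives
$$
B-0.01y\ge\frac{\pi^2}{16}-0.17\Delta>0 .
$$
Substituting in (15), and then using (12) and $\Delta\ge\pi/4$, we obtain
$$
\sum\Big(\frac\pi4-d_n\Big)^2\ge\sum y_n^2+\frac{\pi^2}{16}-0.17\Delta\ge\frac{N\Delta^2}4+\frac{\pi^2}{16}. \tag{17}
$$

Put $Y=\pi/4-X\ge0$. Then $0\le\pi/4-d_n\le Y+s_nX$ and $\Delta/2=Y+X/2$. Expanding (17) yields
$$
2XY\Big(\sum s_n-\frac N2-1\Big)+X^2\Big(\sum s_n^2-\frac N4-1\Big)\ge Y^2\ge0 .
$$
If the second bracket were negative, the Cauchy–Schwarz inequality would make the first one negative too. This is impossible, which proves (16). ∎

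*Proof of Theorem 3.* Omit the common factor $2A/\sqrt\pi$ from the weights $w_n$, and let $k(d)=e^{-A^2\sin^2d}\cos d$. By (11), we may compute a weight with $\alpha=d$ and $\ell=d\pm y$. This gives
$$
w=k(d)\big(\cos\ell+e^{-A^2\cos2d}\tan d\,\sin\ell\big).
$$
If $\ell\ge0$, then $w\ge k(d)\cos\ell$. If $\ell<0$, then $w\ge k(d)\cos y/\cos d$. In both cases,
$$
w_n\ge k(d_n)\cos(d_n+y_n). \tag{18}
$$
If no index is critical, all weights are positive and $\mathbf K\succ\mathbf 0$.

Otherwise, Lemma 6 applies, and (18) gives $w_n\ge k(d_n)\sin(X-d_n)$. Put
$$
T=A^2\sin^2X>\frac92,\qquad w_*=\frac{e^{-T}\sin X}{2eT}.
$$
If $d_n\ge X$, let $t=\sin(d_n-X)$. Then $\sin^2d_n-\sin^2X=t\sin(d_n+X)\ge t\sin2X$. Maximizing over $t\ge0$ gives
$$
-w_n\le e^{-T}\cos X\;t\,e^{-A^2t\sin2X}\le w_* .
$$
If $d_n<X$, then $d_n=(1-s_n)X$. On $[0,\pi/4]$, $\sin$ is concave and $\sin^2$ is convex. Therefore $\sin(s_nX)\ge s_n\sin X$ and $A^2\sin^2d_n\le(1-s_n)T$. Using also $\cos d_n\ge1/\sqrt2$ and $e^t\ge(et/3)^3$, we get
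$$
\frac{w_n}{w_*}\ge\sqrt2\,eTs_n\,e^{Ts_n}\ge\frac{\sqrt2\,(eT)^4}{27}s_n^4\ge1000\,s_n^4 .
$$
Thus, at every index,
$$
w_n\ge w_*(1000\,s_n^4-1). \tag{19}
$$

Suppose that $\sum w_n\lambda_n^2\le0$ for an affine sequence with $\sum\lambda_n^2=1$. Let $M(s)$ be the number of indices with $s_n>s$, and let $F(s)=(M(s)-1)^+/N$. By (19) and (13),
$$
1\ge1000\sum s_n^4\lambda_n^2=4000\int_0^1s^3\sum_{n:\,s_n>s}\lambda_n^2\,ds\ge1000\int_0^1\big(sF(s)\big)^3ds .
$$
Jensen's inequality gives $\int_0^1sF(s)\,ds\le1/10$. Hence
$$
\sum s_n^2=\int_0^12sM(s)\,ds\le1+\frac N5,
$$
which contradicts (16). Therefore $\mathbf K\succ\mathbf 0$.

By (9), $\Psi_A$ has a positive Jacobian determinant everywhere. It is thus a covering map of the compact torus, and its degree is its number of sheets. Letting $A\to0$ gives a homotopy to the identity, so the degree is one. ∎

## Appendix D: Proof of Corollary 1

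By Appendix B, the maximizer of $P_{\mathbf g}$ is smooth near $\mathbf g=\boldsymbol\mu$, and
$$
\hat{\boldsymbol\eta}-\boldsymbol\eta_0=\mathbf H^{-1}\mathbf s(\bar{\mathbf z})+O(\|\bar{\mathbf z}-\boldsymbol\mu\|^2).
$$
Theorem 3, the strong law of large numbers and the delta method give consistency and the covariance $\mathbf C$. The matrix $\mathbf K$ is the cross-covariance of $\mathbf s(\mathbf z)$ and the true score. The covariance inequality then gives $\mathbf V\succeq\mathbf K\mathbf J^{-1}\mathbf K$, which completes (10).

In white noise the $2N$ bits are independent. Consider a bit of sample $n$ with mean $\nu$, and let $\nu'$ be the derivative of $\nu$ with respect to $\alpha_n$. Let $b\in\{\cos\ell_n,-\sin\ell_n\}$ be its coefficient in $\Im(z_ne^{-j\ell_n})$. Its contributions to $\mathbf K$, $\mathbf V$ and $\mathbf J$ are $\mathbf u_n\mathbf u_n^T$ multiplied, respectively, by
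$$
b\nu',\qquad b^2(1-\nu^2),\qquad\frac{\nu'^2}{1-\nu^2}. \tag{20}
$$
As $A\to0$, we have $\ell_n\to\alpha_n$. The three matrices are then asymptotic to $(2A/\sqrt\pi)\mathbf U$, $\mathbf U$ and $(4A^2/\pi)\mathbf U$, where $\mathbf U=\sum\mathbf u_n\mathbf u_n^T$. Hence $\mathbf J\mathbf C\to\mathbf I$.

For $A\to\infty$, assume that the $d_n$ are distinct and lie in $(0,\pi/4)$, which holds almost everywhere. For a bit at angular distance $d$ from its threshold, both $|\nu'|$ and $1-\nu^2$ equal $\exp(-A^2\sin^2d+O(\log A))$. The two nearest bits belong to the two samples with the smallest $d_n$.

Neither of these samples is critical at $A=\infty$. Indeed, a critical index has $d_n\ge X$, whereas (16) provides at least two indices with $d_n<X$. For these two bits, therefore, $|b|$ has a limit of at least $\cos(d_n+y_n)>0$.

Take the phases of these two samples as coordinates, and multiply the corresponding rows and columns by $\exp(A^2\sin^2d_n/2)$. Each of the three matrices becomes a diagonal matrix with entries $\exp(O(\log A))$, plus an exponentially small error. In (20), the square of the first quantity is the product of the other two. Thus the eigenvalues of $\mathbf J\mathbf C$ tend to one. ∎

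## Appendix E: Proof of Theorem 4

Let $\mathbf f_n(\alpha)=[\sin\alpha,\ \cos\alpha,\ n\cos\alpha]^T$. Differentiating (5) and (6) gives
$$
\begin{bmatrix}N\,dA_0\\ \mathbf H\,d\boldsymbol\eta_0\end{bmatrix}=\mathbf G\begin{bmatrix}dA\\ A\,d\boldsymbol\eta\end{bmatrix}, \tag{21}
$$
where
$$
\mathbf G=\sum_n\sum_{\kappa\in\{0,\pi/2\}}\operatorname{erf}'\big(A\sin(\alpha_n+\kappa)\big)\,\mathbf f_n(\ell_n+\kappa)\,\mathbf f_n(\alpha_n+\kappa)^T. \tag{22}
$$

**Part (a).** For $\boldsymbol\xi\in\mathbb R^3$, put $\zeta_n=\xi_1+j(\xi_2+n\xi_3)$. Then $\boldsymbol\xi^T\mathbf G\boldsymbol\xi$ is the sum of the planar inner products of $\zeta_ne^{j\ell_n}$ with $\mathcal D_n(\zeta_ne^{j\alpha_n})$. Here $\mathcal D_n$ scales the real and imaginary parts by positive factors whose ratio is at most $e^{A^2}\le e^2$.

A scaling with ratio $R$ turns a vector by at most $\arcsin((R-1)/(R+1))$. For $\mathcal D_n$ this angle is less than $50^\circ$. Also, $m_A(\alpha)$ is obtained from $e^{j\alpha}$ by a scaling with ratio at most $2A/(\sqrt\pi\operatorname{erf}A)<1.7$. Hence $e_n<16^\circ$, and Lemma 5 gives $\Delta<32^\circ$. Each inner product with $\zeta_n\ne0$ is therefore positive, so $\boldsymbol\xi^T\mathbf G\boldsymbol\xi>0$ for $\boldsymbol\xi\ne\mathbf 0$.

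By Theorem 3, the parameters with a given $\boldsymbol\eta_0$ form a smooth curve $\boldsymbol\eta(A)=\Psi_A^{-1}(\boldsymbol\eta_0)$. Take $\boldsymbol\xi=[1,\ A\,d\boldsymbol\eta^T/dA]^T$ along this curve. Then (21) gives $N\,dA_0/dA=\boldsymbol\xi^T\mathbf G\boldsymbol\xi>0$, which proves (a).

**Part (b).** Let $\omega=\pi/(8N)$ and $\alpha_n=t+(n-2)\omega$, with $|t|\le\omega/4$. We show that, for large $A$, $\det\mathbf G$ changes sign on this segment.

*Step 1: $\sin\omega_0$ stays away from zero as $A\to\infty$, uniformly in $t$.* By (8), $|\omega_0|<\pi/2$. Suppose that $\omega_0\to0$ along some sequence. Along a subsequence, $\ell_n$ tends to a constant $\ell$ and $\mu_n\to1+jb_n$, where $b_1=-1$, $|b_2|\le1$ and $b_n=1$ for $n\ge3$. By (6), the monotone sequence $b_n\cos\ell-\sin\ell$ is orthogonal to all affine sequences, so it vanishes. This forces $\cos\ell=\sin\ell=0$, which is impossible.

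*Step 2: for $t=\pm\omega/4$ and $A=\infty$, we have $0<\ell_2<\pi/2$.* The pattern has $k\in\{1,2\}$ entries $1-j$, followed by entries $1+j$. It is also generated by $\varepsilon\alpha_n$ for arbitrarily small $\varepsilon>0$, so (8) gives $|\ell_n|\le\pi/2$. Put $\gamma_n=\pi/4-\ell_n\in[-\pi/4,3\pi/4]$. Taking $\lambda=\gamma$ in (6) gives
$$
\sum_{n>k}\gamma_n\sin\gamma_n=\sum_{n\le k}\gamma_n\cos\gamma_n<1.13, \tag{23}
$$
because $\gamma\cos\gamma<0.565$ on this interval.

Let $\Gamma=\max_{n\ge2}|\gamma_n|$. Applying (12) to the $N-1\ge11$ indices $n\ge2$ gives $\sum_{n\ge3}\gamma_n^2\ge\frac{17}8\Gamma^2$. The left side of (23) is therefore at least $\frac{17}8\Gamma\sin\Gamma$. This exceeds $1.17$ if $\pi/4\le\Gamma\le3\pi/4$. Hence $\Gamma<\pi/4$, which proves the claim.

*Step 3: the determinant changes sign.* Apply the Cauchy–Binet formula to (22). The triple of terms with $\kappa=0$ and $n=1,2,3$ has a product of weights that exceeds that of every other triple by an exponential factor, uniformly in $t$. For an affine sequence $\lambda$ of slope $b$,
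$$
\det[\mathbf f_1(\lambda_1),\mathbf f_2(\lambda_2),\mathbf f_3(\lambda_3)]=2\sin\lambda_2\sin^2b .
$$
Thus $\det\mathbf G$ is a positive multiple of
$$
\sin t\,\sin^2\omega\,\sin\ell_2\,\sin^2\omega_0+o(1).
$$
By Steps 1 and 2, it has opposite signs at $t=\pm\omega/4$ for large $A$.

Similarly, the leading $2\times2$ minor of $\mathbf G$ is dominated by the pairs $\{1,2\}$ and $\{2,3\}$ with $\kappa=0$. It is a positive multiple of $\sin\omega\sin\omega_0+o(1)$. By Step 1, it is nonzero on the whole segment for large $A$.

*Step 4: conclusion.* Fix such an $A$. Since $\det\mathbf G$ is analytic in $t$, there is a point of the segment in every neighborhood of which it takes both signs. The Jacobian determinant of an injective $C^1$ map on a ball cannot take both signs. Hence there are pairs of distinct parameters that converge to this point and have the same image under $\Theta$.

Suppose that the two frequencies agreed in every pair. A limit of the normalized differences would then be a null vector of the Jacobian with $d\omega=0$. By (21), the first two columns of $\mathbf G$ would be dependent, which contradicts the nonzero minor in Step 3. Some pair therefore has different frequencies. ∎
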